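# The Price of Pooling Invariance in No-Arbitrage Wagering

Claude

*Autonomous unpublished manuscript*

In a weighted score wagering mechanism, no payoff changes when agents who make the same prediction pool or split their wagers. The no-arbitrage mechanisms of Chen, Devanur, Pennock, and Vaughan [2014] give up this *pooling invariance*. We show that it can be restored, and we bound the cost of restoring it. Our results concern deterministic mechanisms for a binary event whose payoffs are continuous in the predictions. We construct a pooling-invariant mechanism with all seven properties of Chen et al. When two agents disagree by $\delta$, each has expected gain $\exp(-O(\ln^2(1/\delta)))$ after normalizing for the wagers. The exponent 2 is optimal: in every mechanism with these eight properties, the normalized gain is at most $\exp(-\Omega(\ln^2(1/\delta)/\ln\ln(1/\delta)))$ in the worst case over wagers and predictions. Without pooling invariance, a gain of $\delta^2$ is attainable. We also show that among $N$ agents with equal wagers, worst-case incentives must shrink by a factor of $N^{1-o(1)}$, which our mechanism matches.

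Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Wagering mechanisms; no arbitrage; sybilproofness; lower bounds

## 1. INTRODUCTION

A wagering mechanism collects a prediction and a wager from each agent and settles the bets once the outcome is known. The *weighted score wagering mechanisms* (WSWMs) of Lambert et al. [2008] elicit truthful predictions in this way without a subsidy. Chen et al. [2014] found that a WSWM offers a riskless profit to any agent whose opponents disagree with one another. Their *no-arbitrage wagering mechanisms* (NAWMs) remove this profit. The best of these satisfy seven properties: anonymity, weak budget balance, individual rationality, incentive compatibility, sybilproofness, neutrality, and no arbitrage.

One of the seven is not the property that Lambert et al. had in mind, as Chen et al. point out in their footnotes 3 and 4. Lambert et al. require that payoffs stay the same when agents with a common prediction split *or merge* their accounts. We call this *pooling invariance*. Chen et al. require only that splitting be unprofitable.

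The difference can be large. Consider the Brier NAWM, which compares each agent's Brier score with the score of the wager-weighted mean of the other predictions. Suppose that $N-1$ agents believe 0, one agent believes 1, and everyone wagers one dollar. Betting separately, the majority expects to gain $1/N$ in total. Betting through one account, it expects to gain $(N-1)/N$. The mechanism thus pays like-minded agents to hide how many of them there are. It is natural to ask whether this is an unavoidable effect of removing arbitrage.

We show that it is avoidable, but only at a high price. To state the price, define the *gain rate* $\gamma(\delta)$ of a mechanism as the largest $\gamma$ such that, whenever two truthful agents with wagers $w_1,w_2$ disagree by at least $\delta$, each expects to gain at least $\gamma\, w_1w_2/(w_1+w_2)$. The Brier WSWM and the Brier NAWM both have $\gamma(\delta)=\delta^2$.

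Our results, for deterministic mechanisms on a binary event with payoffs continuous in the predictions, are as follows.

(1) We construct a mechanism with all seven properties and pooling invariance (Theorem 3.5). Its gain rate is $\frac17\delta^{7+2\ln(1/\delta)}$.

(2) We prove that every mechanism with these eight properties has
$$\gamma(\delta)\le \exp\left(-\Big(\frac14-o(1)\Big)\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}\right)$$
(Theorem 4.3). No polynomial rate is possible, and the optimal rate is $\exp(-(\ln(1/\delta))^{2+o(1)})$.

(3) We prove that in every such mechanism, with $N$ unit wagers, there is a profile at which a lie of size $1/(8\ln N)$ costs an agent only $O(1/N)$ (Theorem 4.2). In our mechanism every lie of that size costs at least $N^{-1-o(1)}$.

(4) We prove that if the center's surplus must also be independent of the outcome, as it is in the Brier NAWM, then $\gamma(\delta)=0$ for some $\delta>0$ (Theorem 4.7).

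The construction and the lower bounds come from the same observation. Under pooling invariance and no arbitrage, a very small wager on a distant prediction shuts down betting between large agents who nearly agree. Sybilproofness and weak budget balance allow this only if the bets that are lost were small compared with bets at the larger distance. Applying that constraint at every scale gives the quasi-polynomial rate.

### 1.1. Other Related Work

The closest work is that of Lambert et al. [2008, 2015] and Chen et al. [2014]. Several later mechanisms avoid arbitrage by relaxing other requirements. The double clinching auction [Freeman et al. 2017] is only weakly incentive compatible, and the parimutuel consensus mechanism [Freeman and Pennock 2018] is not incentive compatible. Chen, Liu, and Wang [2019] randomize the payoffs of a WSWM so that every agent can lose, which leaves the arbitrage in the expected payoffs. The no-arbitrage mechanism of Luo et al. [2026] includes a charge quadratic in the wager. It is not pooling invariant and may run a deficit. We know of no earlier deterministic mechanism that combines strict incentive compatibility, individual rationality, weak budget balance, no arbitrage, and pooling invariance, and of no earlier lower bound for this combination.

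Chun and Shachter [2011], Freeman et al. [2020], and Neyman and Roughgarden [2022] use "arbitrage" for a different notion, namely a sure improvement that a coalition obtains by misreporting. We do not study that notion.

Two of our tools are standard. We use the convex representation of proper scoring rules [Savage 1971; Gneiting and Raftery 2007]. Lemma 4.4 adapts the envelope calculation familiar from bilateral trade [Myerson and Satterthwaite 1983; Hagerty and Rogerson 1987] to a center that may hold a position of its own.

## 2. PRELIMINARIES

We use the model of Chen et al. [2014]. Section 2.1 recalls it, Section 2.2 lists the properties, and Section 2.3 fixes notation for an agent's incentives.

### 2.1. Wagering Mechanisms

Risk-neutral agents hold immutable beliefs about $X\in\{0,1\}$. Agent $i$ submits a prediction $p_i\in[0,1]$ and a wager $w_i\ge0$. We write $W=\sum_i w_i$. A *wagering mechanism* specifies, for any number of agents, net payoffs $\Pi_i(\mathbf p,\mathbf w,x)\ge -w_i$, with $\Pi_i=0$ when $w_i=0$. It is *continuous* if the payoffs are continuous in $\mathbf p$ for each fixed $\mathbf w$. We never assume continuity in the wagers.

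### 2.2. Properties of Wagering Mechanisms

Expectations below are taken under the belief of the agent concerned. Each condition must hold for all submissions of the other agents.

(a) **Anonymity**: Permuting the agents permutes their payoffs.

(b) **Weak budget balance**: $\sum_i\Pi_i\le 0$ for both outcomes. The center's *surplus* is $-\sum_i\Pi_i$.

(c) **Individual rationality**: Each agent has a prediction with nonnegative expected payoff.

(d) **Incentive compatibility**: Predicting her belief maximizes an agent's expected payoff. It is the only maximizer if she and at least one other agent have positive wagers. *Weak* incentive compatibility omits uniqueness.

(e) **Sybilproofness**: An agent who divides her wager among several identities, with arbitrary predictions, expects no more in total than she can expect from a single identity.

(f) **Neutrality**: $\Pi_i(\mathbf p,\mathbf w,x)=\Pi_i(\mathbf 1-\mathbf p,\mathbf w,1-x)$.

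(g) **No arbitrage**: No agent's payoff is nonnegative for both outcomes and positive for at least one.

(h) **Pooling invariance**: Suppose an agent is replaced by two agents who make her prediction and whose wagers sum to hers. Then, for each outcome, their payoffs sum to hers and all other payoffs are unchanged.

Properties (a)–(g) are the seven of Chen et al. Property (h) is what Lambert et al. call sybilproofness. Under (a) and (h), agents with a common prediction and integer wagers share their pooled payoff in proportion to their wagers. To see this, split them all into agents with unit wagers.

### 2.3. Gains and Positions

Fix everything except one agent's prediction $p$, and write $\pi_x(p)$ for her payoff. Her *gain* is $U(p)=p\pi_1(p)+(1-p)\pi_0(p)$ and her *position* is $Q(p)=\pi_1(p)-\pi_0(p)$. Thus
$$\pi_x(p)=U(p)+Q(p)(x-p). \tag{1}$$
Weak incentive compatibility says exactly that $U$ is convex with subgradient $Q$. It implies that $\pi_1$ is nondecreasing and $\pi_0$ is nonincreasing. Together with individual rationality it gives $U\ge0$, and for a continuous mechanism it gives $U'=Q$.

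The *gain rate* $\gamma(\delta)$ is the infimum of $U_1W/(w_1w_2)$ over all two-agent profiles with positive wagers and $|p_1-p_2|\ge\delta$, where $U_1$ is the gain of agent 1. The infimum includes very unequal wagers.

## 3. A POOLING-INVARIANT NO-ARBITRAGE MECHANISM

A WSWM is a sum of bets between pairs of agents, weighted by $w_iw_j/W$. This form gives pooling invariance, and we keep it. Arbitrage arises when an agent can buy from one opponent at a low price and sell to another at a high price. We prevent this by allowing only bets between agents on opposite sides of the midpoint of the range of predictions.

The difficulty is that the extreme agents control the range. Their own bets must therefore not depend on the endpoint they set, and widening the range must never help anyone. Section 3.1 builds bets with these properties, and Section 3.2 assembles the mechanism.

### 3.1. Bets Between Two Agents

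Let $H(0)=0$, and for $d\in(0,1]$ let
$$H(d)=d^{\,7+2\ln(1/d)},\qquad h=H'.$$

LEMMA 3.1. *The function $h$ is increasing and convex, with $h(0)=0$ and $h(1)=7$. For $d\in(0,1]$,*
$$d\,h(d)\ge 7H(d),\qquad h(d)^2\le\tfrac43H(d)h'(d),\qquad H(2d/3)\le \tfrac{d}{16}H(d).$$

PROOF. Let $k=7+4\ln(1/d)\ge7$. Then $h=kH/d$ and $h'=(k^2-k-4)H/d^2$. This gives the first inequality, and the second follows from $(k^2-k-4)/k^2\ge38/49$. Convexity holds because
$$\frac{d\,h''(d)}{h'(d)}=k-2-\frac{4(2k-1)}{k^2-k-4}>0.$$
Finally, $k$ is the derivative of $\ln H$ with respect to $\ln d$, and it grows as $d$ falls. Hence $H(2d/3)/H(d)\le(2/3)^k=(2/3)^7d^{\,4\ln(3/2)}\le d/16$. □

Fix $\tau\in[1/2,2/3]$. For $A\ge0$ and $B\in[0,1]$, let $T=\max(A,\tau B)$. We define two functions $G=G_{A,B}$ and $q=q_{A,B}$ of $d\in[0,1]$. Both vanish for $d\le T$. For $d>T$, let
$$G(d)=H(d)-(1-\omega)H(A)-\omega H(T),\qquad q(d)=G'(d), \tag{2}$$
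where
$$\omega=\left(\frac{H(B)-H(d)}{H(B)-H(\tau B)}\right)^2\ \text{ if } d<B,\qquad \omega=0\ \text{ if } d\ge B.$$
Here $G(d)$ will be an agent's gain against an opponent at distance $d$. The threshold $\tau B$ takes some gain away from her, and the factor $\omega$ returns it gradually as $d$ approaches $B$.

LEMMA 3.2.

(1) *$G$ is nonnegative and convex with subgradient $q\in[0,7]$, and $q-h/2$ is nondecreasing on $(T,1]$.*

(2) *If $d>T$, then $G(d)\le H(d)$ and $h(d)\le q(d)\le(1+d/3)h(d)$.*

(3) *The values $G_{A,B}(d)$ and $q_{A,B}(d)$ are the same for all $B\in[0,d]$.*

(4) *$G_{A,B}(d)$ is nonincreasing in $A$ and in $B$.*

PROOF. For $d>T$ we have $\omega\in[0,1]$ and $H(A)\le H(T)\le H(d)$, so $0\le G\le H$. Also $G$ is continuous at $T$, since either $T=A$ or $\omega\to1$ as $d\downarrow T$.

Differentiating (2) gives
$$q(d)=h(d)\big[1+c\,(H(B)-H(d))_+\big],$$
where $c=0$ if $T=A$, and otherwise
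$$c=\frac{2(H(\tau B)-H(A))}{(H(B)-H(\tau B))^2}.$$
In the latter case, $\rho=H(\tau B)/H(B)\le B/16$ by Lemma 3.1. Hence $cH(B)\le2\rho/(1-\rho)^2\le B/7$. Since $B<2d$, this proves (2).

For $T<d<B$, Lemma 3.1 gives
$$q'\ge h'-ch^2\ge h'\big(1-\tfrac43cH(B)\big)\ge h'/2.$$
On the rest of $(T,1]$ we have $q=h$, and $q$ is continuous on $(T,1]$. Since $q(1)\le h(1)=7$, part (1) follows.

Part (3) is trivial for $d=0$. If $d>0$ and $B\le d$, then $d>T$ is equivalent to $d>A$, and in that case $G=H(d)-H(A)$ and $q=h(d)$.

For (4), note that $T$ is nondecreasing in $A$ and $B$. Since $G\ge0$, it suffices to compare parameters for which $d>T$. The amount subtracted from $H(d)$ in (2) is nondecreasing in each of $H(A)$, $H(T)$, and $\omega$. For $B>d$,
$$\sqrt\omega=\frac{H(B)-H(d)}{[H(B)-H(d)]+[H(d)-H(\tau B)]}.$$
As $B$ grows, the first bracket increases and the second decreases. Hence $\omega$ is nondecreasing in $B$. □

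Let $\kappa=\tau/(1-\tau)$. For an interval $I=[a,b]\subseteq[0,1]$, an opponent's prediction $y\in I$, and any $p\in[0,1]$, define
$$u_\tau(p;y,I)=\begin{cases}G_{\kappa(y-a),\,b-y}(p-y)&\text{if }p\ge y,\\ G_{\kappa(b-y),\,y-a}(y-p)&\text{if }p< y.\end{cases}$$
Let $v_\tau(p;y,I)$ be the corresponding value of $q$ in the first case and of $-q$ in the second. The *bet* of $p$ against $y$ pays
$$\ell_\tau(x;p,y,I)=u_\tau(p;y,I)+v_\tau(p;y,I)(x-p).$$
This is affine in $x$, so its expectation under a belief $r$ is $\ell_\tau(r;p,y,I)$.

LEMMA 3.3. *Let $y\in I$.*

(1) *$u_\tau(\cdot\,;y,I)$ is nonnegative and convex with subgradient $v_\tau\in[-7,7]$. Both $u_\tau$ and $v_\tau$ vanish at the midpoint of $I$.*

(2) *$\ell_\tau(x;p,y,I)$ is unchanged if $I$ is replaced by the smallest interval containing $I$ and $p$.*

(3) *If $I\subseteq I'$, then $u_\tau(p;y,I')\le u_\tau(p;y,I)$.*

(4) *If $p\in I$, then $\ell_\tau(x;p,y,I)+\ell_\tau(x;y,p,I)\le0$ for $x\in\{0,1\}$.*

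PROOF. The function $u_\tau$ joins two nonnegative convex pieces that vanish at $y$, so it is convex. If the midpoint $m$ satisfies $m\ge y$, then $m-y\le(b-y)/2\le\tau(b-y)$, so $u_\tau$ and $v_\tau$ vanish at $m$. The case $m<y$ is symmetric. This proves (1).

Extending $I$ to reach a point $p\notin I$ leaves $A$ unchanged and raises $B$ to $|p-y|$. Thus (2) follows from Lemma 3.2(3). Part (3) follows from Lemma 3.2(4).

For (4), we may assume $d=p-y>0$. For each of the two bets, the condition $d>T$ is equivalent to
$$d>\kappa(y-a)\quad\text{and}\quad d>\kappa(b-p).$$
If this fails, both bets are zero. Otherwise, write $q^+$ and $-q^-$ for the two positions. By Lemma 3.2(2), both $q^+$ and $q^-$ lie in $[h(d),(1+d/3)h(d)]$, and the sum of the bets is at most
$$2H(d)+q^+(x-p)-q^-(x-y)\le 2H(d)-d\,h(d)+\tfrac d3h(d).$$
The right side is negative because $d\,h(d)\ge7H(d)$. □

### 3.2. The Midrange Mechanism

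*Definition 3.4.* Let $I$ be the smallest interval containing the predictions of all agents with positive wagers. The *midrange mechanism* pays each such agent
$$\Pi_i(\mathbf p,\mathbf w,x)=\frac{w_i}{7W}\sum_{j:\,w_j>0}w_j\,E_\tau\big[\ell_\tau(x;p_i,p_j,I)\big], \tag{3}$$
where $E_\tau$ denotes the average over $\tau\in[1/2,2/3]$.

The mechanism is deterministic. The average over $\tau$ serves only to make it continuous.

THEOREM 3.5. *The midrange mechanism is a continuous wagering mechanism with properties* (a)–(h), *and its gain rate is $H(\delta)/7$. If $w_{\min}$ is the smallest positive wager among the opponents of agent $i$, then a prediction at distance $\delta$ from her belief lowers her expected payoff by at least*
$$\frac{w_iw_{\min}}{W}\,\delta H(\delta/8). \tag{4}$$

PROOF. Agents with zero wagers have no effect, so we discard them. Each bet pays at least $-7$, so $\Pi_i\ge-w_i$. Anonymity and neutrality follow from the symmetry of the definitions. Splitting an agent as in (h) changes neither $I$ nor the total wager on any prediction, which gives pooling invariance. Summing Lemma 3.3(4) over pairs gives weak budget balance.

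With two agents at distance $d$, we have $A=0$ and $B=d$. Each then gains $w_1w_2H(d)/(7W)$, which gives the gain rate.

An agent without opponents receives zero, and by weak budget balance she cannot profit from false identities. So suppose agent $i$ has opponents. Let $I_0=[a,b]$ be the range of their predictions, and let $m$ be its midpoint.

*Incentive compatibility and individual rationality.* The term $j=i$ in (3) is zero. By Lemma 3.3(2), we may replace $I$ with $I_0$ in the other terms. Her payoff therefore has the form (1) with
$$U(p)=\frac{w_i}{7W}\sum_{j\ne i}w_jE_\tau[u_\tau(p;p_j,I_0)], \tag{5}$$
and with $Q$ the corresponding sum of the $v_\tau$. By Lemma 3.3(1), $U$ is nonnegative and convex with subgradient $Q$.

It remains to prove (4), which implies strictness. By neutrality, we may assume that she predicts $\hat p$ and believes $\hat p+\delta$. Her expected loss is
$$\int_{\hat p}^{\hat p+\delta}\big(Q(t)-Q(\hat p)\big)\,dt\ \ge\ \frac\delta2\big(Q(\hat p+\delta/2)-Q(\hat p)\big).$$
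The interval $[\hat p,\hat p+\delta/2]$ contains an interval $J$ of length $\delta/8$ at distance at least $\delta/8$ from $m$. Suppose $J$ lies to the right of $m$, and consider an opponent who predicts $a$. (Otherwise use one who predicts $b$.) Against this opponent, $T=\tau(b-a)$.

If $\tau<1/2+\delta/8$, then $t-a>T$ for all $t\in J$. Such $\tau$ make up a fraction $3\delta/4$ of $[1/2,2/3]$. For each of them, $v_\tau$ rises by at least $h(\delta/8)/2$ across $J$, by Lemma 3.2(1) and the convexity of $h$. The loss is therefore at least
$$\frac{w_iw_{\min}}{7W}\cdot\frac\delta2\cdot\frac{3\delta}4\cdot\frac{h(\delta/8)}2.$$
This is at least (4), since $\delta h(\delta/8)\ge56H(\delta/8)$.

*No arbitrage.* By Lemma 3.3(1), predicting $m$ pays zero for both outcomes. By strict incentive compatibility, every other prediction has negative expected payoff under the belief $m$. It therefore loses money for some outcome.

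*Sybilproofness.* Let agent $i$ have belief $p$ and divide $w_i$ among several identities. Then $W$ is unchanged, and the new range $I'$ contains $I_0$. By Lemma 3.3(4), the bets among her own identities pay at most zero in total. The bet of an identity predicting $p'$ against opponent $j$ has expectation
$$\ell_\tau(p;p',p_j,I')\le u_\tau(p;p_j,I')\le u_\tau(p;p_j,I_0),$$
by parts (1) and (3) of Lemma 3.3. Summing over identities and opponents bounds her expected total by (5).

*Continuity.* Fix a profile and a pair of agents at distance $d$. If $d>0$, then $d=T$ for at most two values of $\tau$, and for every other $\tau$ the bet is continuous at this profile. If $d=0$, continuity follows from $|\ell_\tau|\le H(d)+2h(d)$. Dominated convergence completes the proof. □

The construction extends to outcomes $1,\dots,M$, keeping every property except neutrality. As in the ranked probability score [Epstein 1969], apply it to each event $\{X\le k\}$ with $k<M$, and average the payoffs. Only no arbitrage needs a further argument. The midpoints of the opponents' ranges are nondecreasing in $k$, so they define a distribution. Predicting that distribution pays zero, and the argument above applies.

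## 4. LOWER BOUNDS

The guarantee (4) has two weaknesses. It is proportional to $w_{\min}/W$, and it decays faster than any power of $\delta$. In this section we show that neither weakness can be avoided.

Call a mechanism *admissible* if it is continuous, anonymous, weakly budget balanced, individually rational, weakly incentive compatible, pooling invariant, and free of arbitrage. Throughout the section, we fix an admissible mechanism and an integer $N\ge3$. All profiles have integer wagers that sum to $N$.

### 4.1. The Effect of a Small Wager

For $1/4\le s\le b\le3/4$, let $V(s,b)$ be the gain of an agent who wagers $N-1$ on the prediction $s$ against one opponent who wagers 1 on $b$. The opponent can lose at most 1, so $0\le V\le1$. Also $V(b,b)=0$, because two agents with the same prediction have nonnegative gains whose sum is at most zero. By convexity, $V$ is nonincreasing in $s$. Where $V>0$, define
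$$\lambda(s,b)=-\frac{\partial_sV(s,b)}{V(s,b)}.$$
Convexity and $V(b,b)=0$ give $\lambda(s,b)\ge1/(b-s)$.

LEMMA 4.1. *Suppose $V(s,b)>0$, and let $w\in\{1,\dots,N-2\}$. Let an agent with wager $w$ face a wager of $N-1-w$ on $s$ and a wager of 1 on $b$. For every prediction in $[s,\,s+1/\lambda(s,b)]$, both of her payoffs have absolute value at most $3w/(N-1)$.*

PROOF. In the profile defining $V(s,b)$, the large agent's payoffs are at most 1. They have nonnegative expectation under $s\in[1/4,3/4]$, so they are also at least $-3$. By predicting $s$, the agent in the lemma receives the fraction $w/(N-1)$ of these payoffs. Hence $|\pi_x(s)|\le3w/(N-1)$, $U(s)>0$, and $Q(s)=-\lambda U(s)$.

For $p\in[s,s+1/\lambda)$, convexity gives $U(p)\ge U(s)(1-\lambda(p-s))>0$. If $Q(p)=0$, she would receive $U(p)$ for both outcomes, which is arbitrage. By continuity, $Q<0$ on the whole interval. Then $\pi_0(p)>0$ by (1), and no arbitrage forces $\pi_1(p)<0$. By monotonicity,
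$$\pi_1(s)\le\pi_1(p)<0<\pi_0(p)\le\pi_0(s).$$
The bound at the right endpoint follows by continuity. □

THEOREM 4.2. *For every admissible mechanism and every $N\ge3$, there are predictions for $N-1$ agents with unit wagers, and an interval of length $1/(8\ln N)$, with the following property. If an $N$th agent wagers 1 on any prediction in the interval, both of her payoffs have absolute value at most $9/N$.*

PROOF. By pooling invariance, we may merge opponents who make the same prediction. Let $b=3/4$. If some $s\in[1/4,1/2]$ has $V(s,b)>0$ and $\lambda(s,b)\le4\ln N$, apply Lemma 4.1 with $w=1$.

Otherwise $V(1/2,b)\le1/N$: either it is zero, or we can integrate $\lambda>4\ln N$ over $[1/4,1/2]$. Convexity then gives $\partial_sV(5/8,b)\ge-8/N$. By (1), a large agent predicting $5/8$ against $b$ loses at most $3/N$ when $x=1$.

Now consider the unit agent who faces a wager of $N-1$ on $5/8$. Weak budget balance gives $\pi_1(3/4)\le3/N$, and then $U(3/4)\ge0$ gives $\pi_0(3/4)\ge-9/N$. At $5/8$ her gain attains its minimum value of zero, so her position and both payoffs vanish there. Monotonicity gives the bound on all of $[5/8,3/4]$. □

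Thus a lie of size $\delta=1/(8\ln N)$ can cost as little as $18/N$. By (4), in the midrange mechanism such a lie always costs at least $\delta H(\delta/8)/N=N^{-1-o(1)}$. In the Brier NAWM it costs $\Theta(1/\ln^2N)$.

### 4.2. Adding Sybilproofness

THEOREM 4.3. *Every admissible and sybilproof mechanism satisfies*
$$\gamma(\delta)\le \exp\left(-\Big(\frac14-o(1)\Big)\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}\right)\qquad\text{as }\delta\to0,$$
*where the $o(1)$ term does not depend on the mechanism.*

We compare profiles with two agents, called left and right, to profiles with an additional small agent. For $1/4\le t\le p\le b\le3/4$, define the following.

- $M_j(t,p)$, for $1\le j\le N-1$: left wagers $j$ on $t$, and right wagers $N-j$ on $p$.
- $M_j^b(t,p)$, for $1\le j\le N-2$: left wagers $j$ on $t$, right wagers $N-1-j$ on $p$, and a third agent wagers 1 on $b$.

Let $L(t,p)$ be $N^{-2}$ times the sum over $j$ of left's gain in $M_j(t,p)$. Define $R(t,p)$ in the same way for right, and define $L^b$ and $R^b$ in the same way from $M_j^b$. Summing over $j$ is what lets us avoid any assumption of continuity in the wagers. No gain exceeds $N$, so all four functions take values in $[0,1]$.

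Put $\eta=(4+\ln N)/N$. We claim that
$$L^b(t,p)\le L(t,p)+\eta, \tag{6}$$
$$R^b(t,b)\ge R(t,b)-\eta, \tag{7}$$
$$L^b(t,p)\le\eta\quad\text{if }V(t,b)>0\text{ and }p\le t+1/\lambda(t,b). \tag{8}$$

For (6), observe that left can turn $M_{j+1}$ into $M_j^b$ by placing a unit wager on $b$ under a false identity. That identity loses at most 1. By sybilproofness, left's gain in $M_j^b$ exceeds her gain in $M_{j+1}$ by at most 1.

For (7), pool right with the third agent. Right's gain in $M_j^b(t,b)$ is the fraction $1-1/(N-j)$ of her gain in $M_j(t,b)$. Including the missing term $j=N-1$, the total shortfall is at most $N^{-2}\sum_{j=1}^{N-1}N/(N-j)\le\eta$.

For (8), right loses at most 3 by Lemma 4.1, and the third agent loses at most 1. Hence left receives at most 4 in each $M_j^b$.

Up to the error $\eta$, the small wager never helps left, sometimes removes her entire gain, and does not hurt right at $p=b$. The next lemma ties the two agents' gains together.

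LEMMA 4.4. *Let $1/4\le s<b\le3/4$ and $\Delta=b-s$. Then*
$$\left|\int_s^bR(t,b)\,dt-\int_s^bL(s,p)\,dp\right|\le4\Delta\int_s^bL(s,p)\,dp+\eta.$$
*The same holds with $L^b,R^b$ in place of $L,R$.*

PROOF. One argument covers both cases. Let $\alpha=-\partial_tL$ and $\beta=\partial_pR$, which are continuous. In each profile, left and right together receive at most 1. By (1), for all $x\in[0,1]$,
$$L+R-\alpha\,(x-t)+\beta\,(x-p)\le\eta.$$
Taking $x=t=p$ gives $L(t,t)+R(t,t)\le\eta$. Dropping $L,R\ge0$ gives $(\beta-\alpha)(x-p)\le\alpha\,(p-t)+\eta$. We can choose $x\in\{0,1\}$ so that $x-p$ has either sign, and in both cases $|x-p|\ge1/4$. Therefore
$$|\beta-\alpha|\le4\alpha\,(p-t)+4\eta. \tag{9}$$

Integrating over the triangle $s\le t\le p\le b$, we have
$$\iint\beta=\int_s^b\big(R(t,b)-R(t,t)\big)dt,\qquad \iint\alpha=\int_s^b\big(L(s,p)-L(p,p)\big)dp. \tag{10}$$
Integration by parts gives
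$$\int_s^p\alpha(t,p)(p-t)\,dt=(p-s)L(s,p)-\int_s^pL(t,p)\,dt\le\Delta L(s,p).$$
Now integrate (9) over the triangle. Its constant term contributes $2\eta\Delta^2$, and the diagonal terms in (10) contribute at most $\eta\Delta$. These sum to at most $\eta$ because $\Delta\le1/2$. □

Define $F_s(z)=\int_s^{s+z}L(s,p)\,dp$. It is nondecreasing in $z$ and at most 1.

LEMMA 4.5. *If $V(s,b)>0$ and $\Delta=b-s$, then $F_s(1/\lambda(s,b))\le8\Delta F_s(\Delta)+5\eta$.*

PROOF. Write $F=F_s(\Delta)$ and $F^b=\int_s^bL^b(s,p)\,dp$. By (6) and (8),
$$F^b\le F-F_s(1/\lambda)+\eta/2. \tag{11}$$
By (7) and both cases of Lemma 4.4,
$$(1+4\Delta)F^b\ \ge\ \int_s^bR^b(t,b)\,dt-\eta\ \ge\ \int_s^bR(t,b)\,dt-2\eta\ \ge\ (1-4\Delta)F-3\eta.$$
Combining these and using $1+4\Delta\le3$ gives $(1+4\Delta)F_s(1/\lambda)\le8\Delta F+5\eta$. □

To iterate Lemma 4.5, we need a single point $s$ at which $\lambda$ is moderate on every scale.

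LEMMA 4.6. *Let $\delta\le1/8$, $\gamma(\delta)>0$, and $C\ge4\ln(2/\gamma(\delta))$. There is an $s\in[1/4,1/2]$ such that, for every $z\in[2\delta,1/4]$, some $b\in[s+z/2,\,s+z]$ has $V(s,b)>0$ and $\lambda(s,b)\le C/z$.*

PROOF. If $b-s\ge\delta$, then $1\ge V(s,b)\ge\gamma(\delta)(N-1)/N\ge\gamma(\delta)/2$. So for each $b\in[1/4+\delta,3/4]$,
$$\int_{1/4}^{b-\delta}\lambda(s,b)\,ds=\ln\frac{V(1/4,b)}{V(b-\delta,b)}\le\frac C4.$$
Integrating over $b$ bounds the double integral by $C/8$. Since $\lambda>0$, some $s\in[1/4,1/2]$ has $\int_{s+\delta}^{3/4}\lambda(s,b)\,db\le C/2$. The interval $[s+z/2,s+z]$ lies in this range of integration and has length $z/2$. It therefore contains a point with $\lambda\le C/z$. □

PROOF OF THEOREM 4.3. Let $D=\ln(1/\delta)$ be large. If $\gamma(\delta)\le2e^{-D^2}$, we are done. Otherwise, take $s$ from Lemma 4.6 with $C=4D^2$. Lemma 4.5 gives
$$F_s(z/C)\le8zF_s(z)+5\eta\qquad\text{for all }z\in[2\delta,1/4].$$
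Let $z_i=C^{-i}/8$ and $m=\lfloor\ln(1/(16\delta))/\ln C\rfloor$, so that $z_m\ge2\delta$. Applying the inequality at $z_0,\dots,z_{m-1}$ gives
$$F_s(2\delta)\le F_s(z_m)\le C^{-m(m-1)/2}+5m\eta.$$
On the other hand, for $p\ge s+\delta$ the definition of the gain rate gives
$$L(s,p)\ge\gamma(\delta)\sum_{j=1}^{N-1}\frac{j(N-j)}{N^3}=\gamma(\delta)\frac{N^2-1}{6N^2}\ge\frac{\gamma(\delta)}7.$$
Hence
$$F_s(2\delta)\ge\delta\gamma(\delta)/7. \tag{12}$$
The point $s$ may depend on $N$, but $C$ and $m$ do not. Letting $N\to\infty$, we obtain $\delta\gamma(\delta)/7\le C^{-m(m-1)/2}$. Since $\ln C=(2+o(1))\ln D$ and $m=(1+o(1))D/\ln C$,
$$\ln\frac1{\gamma(\delta)}\ \ge\ \frac{m(m-1)}2\ln C-D-\ln7\ =\ \Big(\frac14-o(1)\Big)\frac{D^2}{\ln D}.\qquad\square$$

In particular, no admissible and sybilproof mechanism can agree with the Brier WSWM on two-agent profiles, although that mechanism has no arbitrage when only two agents take part.

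### 4.3. Outcome-Independent Surplus

Lemma 5.5 of Chen et al. [2014] gives NAWMs whose surplus is the same for both outcomes. In the midrange mechanism, the center never loses money, but it does hold a small position. A positive gain rate requires this.

THEOREM 4.7. *If an admissible and sybilproof mechanism has the same surplus for both outcomes at every profile, then $\gamma(\delta)=0$ for some $\delta>0$.*

PROOF. The hypothesis says that the agents' positions always sum to zero. We use the notation of Lemmas 4.4 and 4.5. For the two-agent profiles, $\alpha=\beta$, and the gains vanish when $t=p$. So (10) gives $\int_s^bR(t,b)\,dt=F$.

Next consider $M_j^b(t,p)$. If the third agent predicted $p$, she would hold a share of right's position in $M_j(t,p)$. That position is nonnegative, because right's gain is convex and is minimized at $t\le p$. By monotonicity, the third agent's position at $b$ is nonnegative too. Hence $\beta\le\alpha$ for the three-agent profiles, and (10) gives $\int_s^bR^b(t,b)\,dt\le F^b+\eta$.

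Together with (7) and (11), this shows that $F_s(1/\lambda(s,b))\le3\eta$ whenever $V(s,b)>0$.

If $\gamma(1/8)=0$, we are done. Otherwise, apply Lemma 4.6 at distance $1/8$, with $z=1/4$ and a constant $C\ge1$ independent of $N$. This gives an $s$ with $F_s(1/(4C))\le3\eta$. For $\delta=1/(8C)$, inequality (12) then gives $\delta\gamma(\delta)\le21\eta$. Letting $N\to\infty$ proves the theorem. □

## 5. CONCLUSION

The seven properties of Chen et al. [2014] are compatible with the pooling invariance of Lambert et al. [2008]. Among continuous mechanisms, however, adding pooling invariance lowers the attainable gain rate from $\delta^2$ to $\exp(-(\ln(1/\delta))^{2+o(1)})$, and it dilutes worst-case incentives in large groups. The midrange mechanism shows what is possible and is not a practical proposal. The lower bounds show that Chen et al. could not have kept pooling invariance together with incentives as strong as theirs.

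Our bounds on $\ln(1/\gamma(\delta))$ differ by a factor of order $\ln\ln(1/\delta)$, and we have not closed this gap. We also have not determined the best gain rate of admissible mechanisms that are strictly incentive compatible but not sybilproof, or the best rate when the ratio between wagers is bounded.
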